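# A superpolynomial lower bound for the large-update scaled Gauss–Newton method with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, Peng, Roos, and Terlaky proved that path following with the scaled Gauss–Newton direction for semidefinite optimization is polynomial if the barrier parameter is multiplied by $1-\theta$ with $\theta$ of order $n^{-1/2}$. They left larger updates open. We show that, if the barrier function is minimized exactly along each direction, their range of $\theta$ can be extended by only a polylogarithmic factor. For a fixed proximity threshold and $n\theta^2$ sufficiently large, we construct a problem of order $n$ on which a single update, made on the central path, is followed by at least $\exp((n\theta^2)^{1/50})$ inner iterations. For $\theta\le 1/2$ the number is always $O(\exp(4n\theta^2))$. From a noncentral point, recentering can take exponentially many iterations in the barrier value already for $n=3$, with either exact or default step lengths.

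**Key words.** semidefinite optimization, Gauss–Newton direction, interior point algorithms, lower bounds

**AMS subject classifications.** 90C22, 90C51

## 1. Introduction

The standard primal-dual directions for semidefinite optimization remain polynomial when the barrier parameter is reduced aggressively. Monteiro [9] proved this for a long step method based on the H..K..M direction. Jiang [5] did so for the Nesterov–Todd (NT) direction, with steps controlled by the primal-dual barrier function.

The scaled Gauss–Newton (SGN) direction of de Klerk, Peng, Roos, and Terlaky [7] is a scale-invariant version of the least squares direction of Kruk et al. [8]. It takes one component from each of the two H..K..M directions, and it coincides with the Newton direction in linear optimization. In [7] it is shown to give an $O(\sqrt n\log(n\mu^0/\epsilon))$ iteration bound for small updates, and the complexity for larger updates is left open.

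In this paper we show that the algorithm of [7] with exact line search is not polynomial for large updates. Exact line search decreases the barrier function at least as much as the default step of [7], so the small update analysis covers it. For a fixed proximity threshold, the method remains polynomial for $\theta$ of order $\sqrt{(\log n)/n}$, but not for $\theta\ge(\log n)^{26}/\sqrt n$. We also show that the residual estimate on which [7] rests is sharp.

Earlier lower bounds are of a different kind. Those of Todd and Ye [12] for long step methods are polynomial in $n$. The exponential bounds of Allamigeon et al. [2, 3] concern extremely large reductions of the duality gap, and are compatible with bounds polynomial in $n$ and $\log(n\mu^0/\epsilon)$. Muramatsu and Vanderbei [10] showed that primal-dual affine scaling can fail in semidefinite optimization, but those methods do no centering. In our example a centering method takes superpolynomially many steps to reduce the gap by a constant factor.

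We use two known ideas. The iterates are chosen first and the problem is fitted to them, as in resisting oracle arguments [11] and performance estimation [6]. The final slowdown is a nonquadratic version of the zigzagging of steepest descent studied by Akaike [1] and Forsythe [4].

**Preliminaries.** For symmetric matrices let $\langle A,B\rangle=\operatorname{Tr}(AB)$, with Frobenius norm $\|\cdot\|$. The inner product extends to pairs by summation. We consider
$$\inf\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (1\le i\le m),\ X\succeq0\}$$
and its dual, with slack matrix $S$. Let $L$ be the orthogonal complement of the $A_i$. Given a strictly feasible pair $(X^0,S^0)$, the feasible sets are the positive semidefinite parts of $X^0+L$ and $S^0+L^\perp$. Conversely, any subspace $L$ and any positive definite pair define such a problem.

For a positive definite pair $Z=(X,S)$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XS/\mu$, and put
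$$\Phi=\sum_i(\lambda_i-1-\log\lambda_i),\qquad 4\delta^2=\sum_i(\lambda_i+\lambda_i^{-1}-2),\qquad u=\min_i\sqrt{\lambda_i}.$$
The algorithm of [7] has parameters $\tau>0$, $0<\theta<1$, and $\epsilon>0$. It starts from a strictly feasible pair with $\delta\le\tau$ and repeats the following while $\operatorname{Tr}(XS)>\epsilon$:

- if $\delta\le\tau$, replace $\mu$ by $(1-\theta)\mu$ (an *update*);
- otherwise replace $Z$ by $Z+\alpha\Delta$, where $\Delta$ is the SGN direction (an *inner iteration*).

The *exact step* is the $\alpha$ that minimizes $\Phi(Z+\alpha\Delta)$. It is unique, since $\Phi$ is strictly convex on the feasible region.

## 2. The search direction

Dividing $S$ by $\mu$, we assume $\mu=1$ during the inner iterations. Define $G=(G^X,G^S)$ and $W=(W^X,W^S)$ by
$$G^X=X^{-1}-S,\qquad W^XA=\tfrac12(X^{-1}AS+SAX^{-1}),$$
$$G^S=S^{-1}-X,\qquad W^SA=\tfrac12(S^{-1}AX+XAS^{-1}).$$
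Thus $G=-\nabla\Phi$, and $W$ is self-adjoint and positive definite. Expanding the squares in problems (SGN1) and (SGN2) of [7, section 5] shows that $\Delta=(\Delta X,\Delta S)$ maximizes $2\langle G,\Delta\rangle-\langle\Delta,W\Delta\rangle$ over $L\times L^\perp$. Equivalently,
$$\Delta X,\ \ W^S\Delta S-G^S\in L,\qquad \Delta S,\ \ W^X\Delta X-G^X\in L^\perp.\tag{1}$$

We use the local norm $\|(A,B)\|_Z^2=\|X^{-1/2}AX^{-1/2}\|^2+\|S^{-1/2}BS^{-1/2}\|^2$ and write
$$r=\langle G,\Delta\rangle=\langle\Delta,W\Delta\rangle,\qquad h=\|\Delta\|_Z,\qquad d=r/h.$$
In [7], $r$ is denoted by $\|R_U\|^2$. The *default step* [7, (26)] is given by $\alpha h=d/(1+d)$.

The algorithm and these scalars are invariant under congruences $(X,S)\mapsto(RXR^T,R^{-T}SR^{-1})$. Every positive definite pair is congruent to one of the form $X=S=\operatorname{diag}(u_i)$. At such a pair, $W^X$ and $W^S$ both multiply entry $(i,j)$ by the weight
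$$w_{ij}=\tfrac12(u_i/u_j+u_j/u_i)\ge1.\tag{2}$$

**Lemma 2.1.** *One has $r\le d^2/u^2$. If $u\le\frac12$ and $\max_i\lambda_i\le4$, then $r\ge1/(4u)$.*

*Proof.* Take $X=S$ diagonal. Then $h^2\le\|\Delta\|^2/u^2\le r/u^2$, which gives the first claim. For the second, all weights are at most $2/u$, and $G^X=G^S$. With $\Pi$ denoting orthogonal projection, the maximization property gives
$$r\ge\frac u2\left(\|\Pi_LG^X\|^2+\|\Pi_{L^\perp}G^X\|^2\right)\ge\frac u2\left(\frac1u-u\right)^2\ge\frac1{4u}.\qquad\square$$

**Remark 2.1.** The estimate $r\ge4\delta^2/(1+\delta^2/2)$ of [7, Lemma 3.2] is attained for every $\delta$. Take $X=S=\operatorname{diag}(1/s,s)$ with $s\ge1$. Let $E=\operatorname{diag}(1,-1)/\sqrt2$, let $F$ be an off-diagonal symmetric matrix of norm one, and let $L^\perp=\operatorname{span}(E-F)$. Then $G^X=G^S=2\delta E$ and $w_{12}=1+\delta^2$, so $r=8\delta^2/(2+\delta^2)$.

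**Fitting a problem to given iterates.** Let $Z_0,\dots,Z_T$ be positive definite pairs and let $\alpha_k>0$. A subscript $k$ on $G$ or $W$ means evaluation at $Z_k$. For $0\le k<T$ put
$$P_k=X_{k+1}-X_k,\qquad P_k'=W_k^SQ_k-\alpha_kG_k^S,$$
$$Q_k=S_{k+1}-S_k,\qquad Q_k'=W_k^XP_k-\alpha_kG_k^X.$$
Let $\mathcal P$ be the span of all $P_k,P_k'$, and $\mathcal Q$ the span of all $Q_k,Q_k'$.

**Lemma 2.2.** *Let $\mathcal P\subseteq L\subseteq\mathcal Q^\perp$. In the problem defined by $L$ and $Z_0$, every $Z_k$ is strictly feasible, and for $k<T$ the SGN direction at $Z_k$ is $(P_k,Q_k)/\alpha_k$. The step $\alpha_k$ is exact if*
$$\langle G_{k+1},(P_k,Q_k)\rangle=0.\tag{3}$$

*Proof.* The inclusions give feasibility and (1). Equation (3) says that $\Phi$ is stationary at $Z_{k+1}$ along the search line. $\square$

## 3. Estimating the progress near the boundary

The next lemma shows that one very short step forces many more, whatever the subspace $L$ is.

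**Lemma 3.1.** *There is an absolute constant $u_0>0$ with the following property. Suppose that a strictly feasible pair $(X,S)$ satisfies*
$$\max_i\lambda_i\le3,\qquad u\le u_0,\qquad d\le u^{2/5}.\tag{4}$$
*Then, with exact or default steps, each of the next $\lfloor u^{-1/6}\rfloor$ inner iterates $(\tilde X,\tilde S)$ satisfies*
$$0.9X\preceq\tilde X\preceq1.1X,\qquad 0.9S\preceq\tilde S\preceq1.1S.\tag{5}$$

*Proof.* We first study one step $Z^+=Z+\alpha\Delta$ from any point where $d$ is small. Put $\ell=\alpha h$. For $\ell\le\frac12$ and $E\in L\times L^\perp$, expansion of the inverses gives
$$\langle G-G^+,E\rangle=\langle\alpha\Delta,E\rangle_Z+O(\ell^2)\|E\|_Z.\tag{6}$$
The linear terms of $G$ drop out because $L\perp L^\perp$. Taking $E=\Delta$ gives $\langle G^+,\Delta\rangle=h(d-\ell+O(\ell^2))$. Hence both step rules satisfy
$$\ell=d+O(d^2),\qquad \langle G^+,\Delta\rangle=O(dr).$$

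We have $(1-\ell)X\preceq X^+\preceq(1+\ell)X$, and likewise for $S$. The form $\operatorname{Tr}(X^{-1}ASA)$ is monotone in $X^{-1}$ and in $S$, so $(1-O(d))W\preceq W^+\preceq(1+O(d))W$. By (1), at both points,
$$\langle G,\Delta^+\rangle=\langle\Delta,W\Delta^+\rangle=\langle\Delta,W^+\Delta^+\rangle+O(d)\sqrt{rr^+}=\langle G^+,\Delta\rangle+O(d)\sqrt{rr^+}.$$
This is $O(d)(r+r^+)$. Now (6) with $E=\Delta^+$ yields
$$r^+=\langle G^+,\Delta^+\rangle\le d(1+O(d))h^++O(d)(r+r^+).$$
If $d+dr/r^+$ is small, it follows that
$$d^+\le d\,\bigl(1+O(d+dr/r^+)\bigr).\tag{7}$$

Now let $u$ denote the initial value. We prove (5) and $d_k\le2u^{2/5}$ by induction for $k\le u^{-1/6}$. If they hold up to $k$, the values of $\ell$ up to step $k$ sum to $O(u^{2/5-1/6})$, so (5) holds at $k+1$. Lemma 2.1 gives $r_k=O(u^{-6/5})$ and $r_{k+1}=\Omega(u^{-1})$. Thus (7) gives $d_{k+1}\le d_k(1+O(u^{1/5}))$. For small $u$, a product of at most $u^{-1/6}$ such factors is less than 2. $\square$

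**Theorem 3.1.** *Fix $\tau>0$ and use exact or default steps. From a strictly feasible pair with barrier value $\Phi_0$, a pair with $\delta\le\tau$ is reached within $O_\tau(1+\Phi_0e^{\Phi_0})$ inner iterations. For every sufficiently large $\Phi_0$ there is an example with $n=3$ and $m=1$ that needs at least $e^{\Phi_0/24}$.*

*Proof.* Put $\rho=\delta+\sqrt{1+\delta^2}$ and $\psi(s)=s-\log(1+s)$. Lemma 4.3 of [7] states that $\Phi\ge\psi(-2\delta/\rho)$. Since $1-2\delta/\rho=\rho^{-2}$, this gives $\rho^2\le e^{\Phi+1}$. Lemma 4.2 of [7] states that the default step decreases $\Phi$ by at least
$$\psi\left(\frac{2\delta}{\rho\sqrt{1+\delta^2/2}}\right).$$
While $\delta>\tau$ this is $\Omega_\tau(e^{-\Phi_0})$, which proves the upper bound for both rules.

For the lower bound take $X=S=\operatorname{diag}(u,u,1)$. Let $J=\operatorname{diag}(1,1,0)$ and $V=\operatorname{diag}(1,-1,0)$. Let $F$ have ones in positions $(1,3)$ and $(3,1)$, and zeros elsewhere. The constraint matrix is
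$$A_1=J-\sqrt u\,V-F.$$
Here $G^X=G^S=\gamma J$ with $\gamma=1/u-u$. Since $A_1\in L^\perp$, $J+F\in L$, and $w_{13}\ge1/(2u)$,
$$r=\gamma\langle\sqrt u\,V+F,\Delta X\rangle-\gamma\langle F,\Delta S\rangle\le6\gamma\sqrt{ur}.$$
The matrix $V+\sqrt uJ$ lies in $L$ and is fixed by $W^X$. By (1), its inner product with $\Delta X$ is $2\gamma\sqrt u$, so $h\ge\gamma/\sqrt u$. Hence $d\le36\sqrt u$, and (4) holds for small $u$.

By Lemma 3.1, at least $u^{-1/6}$ iterations are needed. Finally, $\Phi_0=2(u^2-1-2\log u)\le4\log(1/u)$. $\square$

## 4. Construction of the worst-case problem

The pair in Theorem 3.1 is far from the central path. We now show that exact steps can lead from the central path to a pair satisfying (4), with $u$ exponentially small.

Let $\nu=n\theta^2$ be large, put $t=1/(1-\theta)$, and let $T$ be the power of two with
$$T^{48}\le\nu<(2T)^{48}.$$
Asymptotic notation in this section refers to $T\to\infty$, and all implied constants are absolute.

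**A model for one step.** In $\mathbb R^4$ let $\bar W=\operatorname{diag}(1,1,\frac54,\frac54)$ and $\bar M=(1,0,0,0)$. Put
$$\bar P=\frac{(\sqrt{735},\sqrt{335},\sqrt{402},\sqrt2)}{\sqrt{3375}},\qquad \bar Q=\frac{(\sqrt{735},-\sqrt{335},-\sqrt{402},\sqrt2)}{\sqrt{3375}}.$$
Both have first coordinate $7/15$. Let $\bar P'=\bar W\bar Q-\bar M$ and $\bar Q'=\bar W\bar P-\bar M$, and define
$$F(\xi,\zeta)=\bigl(\langle\xi,\zeta\rangle,\ \langle\xi,\bar W\xi-\bar M\rangle,\ \langle\zeta,\bar W\zeta-\bar M\rangle,\ \langle\bar W\xi-\bar M,\bar W\zeta-\bar M\rangle\bigr).$$

**Lemma 4.1.** *The pairs $\{\bar P,\bar P'\}$ and $\{\bar Q,\bar Q'\}$ are bases of two orthogonal planes. Moreover, $F(\bar P,\bar Q)=0$, and the derivative of $F$ at this point is surjective.*

*Proof.* The components of $3375F(\bar P,\bar Q)$ are $735-335-402+2$, then $735-1575+335+505$ twice, and $960-335-625$. All vanish, which also gives the orthogonality. Neither pair is proportional, as coordinates 2 and 3 show.

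Suppose that a combination of the four gradients with coefficients $\gamma_1,\dots,\gamma_4$ vanishes. With $w=\frac54$, its $\xi_2,\xi_3,\xi_4$ components give
$$-\gamma_1+2\gamma_2-\gamma_4=0,\qquad-\gamma_1+2w\gamma_2-w^2\gamma_4=0,\qquad\gamma_1+2w\gamma_2+w^2\gamma_4=0.$$
Thus $\gamma_1=\gamma_2=\gamma_4=0$. The third gradient is nonzero, so $\gamma_3=0$. $\square$

This is where the SGN direction differs from the NT direction. If all weights were 1, then $F=0$ would force $\bar P'=-\bar P$ and $\bar Q'=-\bar Q$, and the planes would collapse to lines.

**The prescribed part of the iterates.** Put $z_k=2^{-k}T^{-6}$. We shall choose numbers $K_k\in[T^6/4,T^8]$, starting with $K_1=T^6$, and set $\alpha_k=z_k/K_k$ for $k\ge1$. For $1\le k\le T$, the matrices $X_k$ and $S_k$ are block diagonal with the following blocks.

- *Bulk blocks* $g=0,\dots,\log_2T-1$, of order $N_g=4^{-g}T^8$. In both matrices, block $g$ equals $z_kI$ for $k\le2^g$. It then doubles in every step until it reaches $z_0I$ at $k=2^{g+1}$, and it stays there.
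- *Markers* $j=1,\dots,T$, of order 1. In both matrices, marker $j$ equals $z_k$ for $k<j$ and $z_k/K_k$ for $k=j$.
- *Couplers* $j=1,\dots,T-1$, of order 3. In both matrices, coupler $j$ equals $\operatorname{diag}(\frac12,1,1)$ for $k\le j$.
- Two identical *arrows*, of order $2T$. In $X_k$ and $S_k$, respectively, they equal
$$\begin{pmatrix}z_k&T^{-2}z_ke_k^\top\\ T^{-2}z_ke_k&\frac12I\end{pmatrix},\qquad\begin{pmatrix}z_k&T^{-2}z_kf_k^\top\\ T^{-2}z_kf_k&\frac12I\end{pmatrix}.$$
Here $e_1,\dots,e_{T-1},f_1,\dots,f_{T-1},e_*$ is the standard basis of $\mathbb R^{2T-1}$, and $e_T=f_T=0$.
- Two *reservoirs*, each a multiple of the identity. They fill the remaining rows, and their orders differ by at most one.

The blocks other than the reservoirs have total order $n_0\le2T^8$.

The idea is that step $k$ mainly restores marker $k$, which has by far the smallest eigenvalue. Meanwhile one bulk block doubles, and the resulting decrease of $\Phi$ pays for halving the later ones. Marker $k+1$ approaches the boundary and stops the line search. The couplers provide the weights of Lemma 4.1, the reservoirs permit a central start, and the arrows produce (4) at the end.

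Let $M_j$ be the matrix with a single one at marker $j$. For $1\le j<T$, let $\mathcal C_j$ be spanned by $M_j$ and the symmetric positions $(2,3),(1,2),(1,3)$ of coupler $j$. We identify $\mathcal C_j$ isometrically with $\mathbb R^4$ in this order. By (2), $W_j^X$ and $W_j^S$ act on $\mathcal C_j$ as $\bar W$. Let $\mathcal C_0$ be spanned by $J_1$ and $J_2$, the identity matrices of the two reservoirs scaled to norm one. Put
$$\mathcal Y_k=\mathcal C_0\oplus\dots\oplus\mathcal C_{k-1}.$$
Apart from the prescribed changes, step $k\ge1$ will change $X$ and $S$ only by elements of $\mathcal C_k\oplus\mathcal Y_k$.

For a block diagonal matrix $A$, let $\pi_1(A)$ and $\pi_2(A)$ be the columns below the upper left corners of its two arrows. On an arrow, in the operator norm,
$$X_k,\,S_k=\operatorname{diag}(0,\tfrac12I)+O(z_k),\qquad X_k^{-1},\,S_k^{-1}=\operatorname{diag}(z_k^{-1},0)+O(1).$$
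There $P_k$ and $Q_k$ have rank at most two and norm $O(z_k)$. Multiplying out shows that $W_k^XP_k$ and $W_k^SQ_k$ have norm $O(T^{-2})$ on the arrows. It also gives, for $i=1,2$ and $1\le k<T$,
$$\begin{aligned}\pi_i(P_k/z_k)&=T^{-2}(\tfrac12e_{k+1}-e_k),&\pi_i(P_k')&=\tfrac14T^{-2}(\tfrac12f_{k+1}-f_k)+O(z_k),\\ \pi_i(Q_k/z_k)&=T^{-2}(\tfrac12f_{k+1}-f_k),&\pi_i(Q_k')&=\tfrac14T^{-2}(\tfrac12e_{k+1}-e_k)+O(z_k).\end{aligned}\tag{8}$$

**The first step.** Only the reservoirs of $Z_1$ remain to be specified. We set them equal to $\sqrt\omega\,I$ in both matrices.

**Lemma 4.2.** *There are $\omega=1+O(n^{-1/2})$, a positive definite block diagonal pair $Z_0$, and $\alpha_0>0$ such that:*

(a) *$X_0S_0=tI$, $P_0'=-P_0$, $Q_0'=-Q_0$, $\langle P_0,Q_0\rangle=0$, and (3) holds for $k=0$;*

(b) *$\hat P=-P_0/\|P_0\|$ and $\hat Q=-Q_0/\|Q_0\|$ lie within $O(T^{-12})$ of $J_1$ and $J_2$, respectively;*

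(c) *$\|\pi_1(\hat P)-\pi_2(\hat P)\|$ and $\|\pi_1(\hat Q)-\pi_2(\hat Q)\|$ are $\Omega(T^{-26})$.*

*Proof.* Note that $t-1=\theta t$, $n^{-1/2}\le\theta T^{-24}$, and $n_0/n=O(\theta^2T^{-40})$. Let $\lambda_i$ be the eigenvalues of $X_1S_1$. Those outside the reservoirs are at most 1, and their reciprocals sum to $O(T^{24})$. For $1\le\omega\le1+\theta/4$ define
$$c=t+\frac1n\sum_i\lambda_i=t+\omega+O(n_0/n),\qquad f(\omega)=\sum_i(\lambda_i^{-1}-1)(c-2\lambda_i).$$
Then $c-2\omega\ge\theta t/2$. The reservoirs contribute $-\Theta(n\theta t(\omega-1))$ to $f$, and the other blocks contribute between $0$ and $O(tT^{24})$. So $f$ has a zero with
$$0\le\omega-1=O(T^{24}/(n\theta))=O(n^{-1/2}).$$
We fix this $\omega$. Then
$$c^2-4t\lambda_i\ge c^2-4t\omega=(t-\omega)^2+O(tn_0/n)=\theta^2t^2(1+O(T^{-24}))>0.$$

Let $\varphi_\pm(\lambda)=(c\pm\sqrt{c^2-4t\lambda})/(2\lambda)$, and define block by block
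$$X_0=X_1\varphi_\pm(S_1X_1),\qquad S_0=\varphi_\mp(S_1X_1)S_1.$$
We use the lower signs on the second arrow and the second reservoir, and the upper signs elsewhere.

A blockwise congruence makes all four matrices diagonal, with positive entries satisfying
$$x_1s_1=\lambda,\qquad x_0s_0=t,\qquad x_0s_1+x_1s_0=c.$$
Hence $\langle P_0,Q_0\rangle=\sum_i(\lambda_i-c+t)=0$, and the left side of (3) is $-f(\omega)=0$. Also $s_0(x_1-x_0)+x_0(s_1-s_0)=c-2t$. With $\alpha_0=(2t-c)/(t-1)>0$, this says that $P_0'=-P_0$ and $Q_0'=-Q_0$. This proves (a).

We have $\varphi_+(\omega)=t+O(\theta tT^{-24})$ and $\varphi_-(\omega)=1+O(\theta tT^{-24})$. So the diagonal entries of $-P_0$ are $\theta t(1+O(T^{-24}))$ on the first reservoir and $O(\theta tT^{-24})$ on the second. Since $X_0\preceq cS_1^{-1}$, the rest of $P_0$ has norm $O(tT^{12})$. As $\theta\sqrt n=\Theta(T^{24})$, we obtain (b) for $\hat P$, and $\|P_0\|=\Theta(tT^{24})$.

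The two arrows of $X_0$ differ by $S_1^{-1}(c^2I-4tS_1X_1)^{1/2}$. On an arrow, $S_1X_1=\operatorname{diag}(z_1^2,\frac14I)+O(T^{-2}z_1)$. Since $4t\le c^2$, the binomial series shows that the square root is $c(D+O(T^{-2}z_1))$, where $D$ is diagonal with entries in $[\frac12,1]$. The rows of $S_1^{-1}$ below the first form a matrix of bounded operator norm with first column $-(2+o(1))T^{-2}f_1$. Hence $\|\pi_1(P_0)-\pi_2(P_0)\|=\Omega(tT^{-2})$, which gives (c) for $\hat P$. The arguments for $\hat Q$ are symmetric. $\square$

**The intermediate steps.** At time $k$, we call the reservoirs, and the markers and couplers with index less than $k$, *spent*. All other blocks are *live*. We maintain the following property for $j\ge1$.

> $(\mathrm H_j)$ The matrices $P_j,P_j',Q_j,Q_j'$ lie within $T^{-5/4}$ of $\bar P,\bar P',\bar Q,\bar Q'\in\mathcal C_j$, respectively. Their parts on the blocks live at time $j+1$ have norm at most $T^{-9/5}$.

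The *$P$-generators* at time $k$ are $\hat P$ and the $P_j,P_j'$ with $1\le j<k$. The *$Q$-generators* are defined in the same way.

**Lemma 4.3.** *Let $1\le k\le T$, and assume $(\mathrm H_j)$ for $1\le j<k$. On the spent blocks, $X_k$ and $S_k$ have their eigenvalues in $[\frac1{40},\frac32]$, and $G_k$ has norm $O(\sqrt T)$. The map*
$$Y\mapsto\bigl((\langle Y,Q\rangle)_Q,\ (\langle W_k^XY,P\rangle)_P\bigr),\tag{9}$$
*where $P$ and $Q$ range over the generators, is a bijection $\mathcal Y_k\to\mathbb R^{4k-2}$ whose inverse has norm $O(1)$. The same holds for $W_k^S$ with the roles of $P$ and $Q$ exchanged.*

*Proof.* Step $j$ moves marker $j$ to $7/15+o(1)$. It changes coupler $j$ by a matrix of norm $\sqrt{739/3375}+o(1)<0.47$. The changes made to blocks after they are spent have total norm at most $T\cdot T^{-5/4}$. This proves the eigenvalue bounds. The reservoirs stay within Frobenius distance $O(1)$ of the identity, so the bound on $G_k$ follows. Also, on the spent blocks, $W_k$ is bounded above and below by positive constants.

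Replace the generators in (9) by their models. By Lemma 4.1, these are uniformly well-conditioned bases of two orthogonal complements in $\mathcal Y_k$. Relative to this decomposition the map is block triangular. Up to the choice of bases, its diagonal blocks are the identity and a compression of $W_k^X$. Its inverse is therefore bounded. Restoring the true generators changes the map by $O(T^{1/2-5/4})=o(1)$ in norm. $\square$

**Lemma 4.4.** *The pairs $Z_2,\dots,Z_T$ can be chosen positive definite and such that $\mathcal P\perp\mathcal Q$, and such that (3) and $(\mathrm H_k)$ hold for $1\le k<T$.*

*Proof.* Suppose that the steps before $k$ have been constructed. The unknowns of step $k$ are $K=K_{k+1}\in[T^6/4,T^8]$, $\xi,\zeta\in\mathcal C_k$, and $Y,Y'\in\mathcal Y_k$, where
$$P_k=\xi+Y+\text{(prescribed change)},\qquad Q_k=\zeta+Y'+\text{(prescribed change)}.$$
By Lemma 4.1, $F$ has a smooth right inverse $\Psi$ on a small fixed closed ball $\mathcal B\subset\mathbb R^4$ about $0$, with $\Psi(0)=(\bar P,\bar Q)$. We take $(\xi,\zeta)=\Psi(y)$ with $y\in\mathcal B$.

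*Size of the prescribed terms.* The prescribed changes have norm $O(\sqrt{n_0}\,z_0)=O(T^{-2})$. So do their images under $W_k$: it acts as the identity on bulk blocks and live markers, and the arrows were treated before (8).

On marker $k$, both components of $\alpha_kG_k$ equal $1-\alpha_k^2$. The other live blocks have eigenvalues in $[z_k/2,1]$, so there $\alpha_kG_k$ has norm $O(\sqrt{n_0}/K_k)=O(T^{-2})$. On the spent blocks its norm is $O(\alpha_k\sqrt T)$. Therefore
$$P_k=\xi+Y+O(T^{-2}),\qquad Q_k'=\bar W\xi-\bar M+W_k^XY+O(T^{-2}),\tag{10}$$
where the error terms do not depend on $Y$. The same holds for $Q_k$ and $P_k'$, with $\zeta$, $Y'$, and $W_k^S$.

*Orthogonality to earlier steps.* We require $P_k$ to be orthogonal to the $Q$-generators, and $Q_k'$ to the $P$-generators. This is a linear system for $Y$ with matrix (9). Since $\mathcal C_k$ lies in live blocks, every entry of the right side is $O(T^{-9/5})$. By Lemma 4.3 there is a unique solution, it is continuous in $(y,K)$, and
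$$\|Y\|=O(T^{1/2-9/5})=O(T^{-13/10}).$$
We determine $Y'$ in the same way, making $Q_k$ orthogonal to the $P$-generators and $P_k'$ to the $Q$-generators. If $\mathcal B$ is small enough, then $Z_{k+1}$ is positive definite for all $(y,K)$, with eigenvalues in $[\frac1{40},\frac32]$ on its spent blocks.

*Orthogonality within the step.* By (10),
$$\bigl(\langle P_k,Q_k\rangle,\langle P_k,Q_k'\rangle,\langle P_k',Q_k\rangle,\langle P_k',Q_k'\rangle\bigr)=y+O(T^{-13/10}).\tag{11}$$

*Exactness.* Let $2^g\le k<2^{g+1}$. An entry of a bulk block or marker that moves from $x$ to $x^+$ in both matrices contributes $2(1-x/x^+)(1-(x^+)^2)$ to (3). The ratio $x/x^+$ is $\frac12$ on bulk block $g$, it is $2$ on the later bulk blocks, and it is $2K$ on marker $k+1$. On these blocks $x^+\le T^{-6}$. The earlier bulk blocks do not move. The markers after $k+1$ contribute $O(T)$, the arrows and $\mathcal C_k$ contribute $O(1)$, and the spent blocks contribute $O(\sqrt T)$. Hence the left side of (3) equals
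$$4(\kappa-K)+O(T),\qquad\kappa=\frac14\Bigl(N_g-2\sum_{g'>g}N_{g'}\Bigr)\in\Bigl[\frac{T^6}3,\frac{T^8}4\Bigr].\tag{12}$$
Here we used $\sum_{g'>g}N_{g'}\le N_g/3$ and $4T^6\le N_g\le T^8$.

Setting (11) and (12) equal to zero gives a fixed point equation
$$(y,K)=\bigl(O(T^{-13/10}),\ \kappa+O(T)\bigr).$$
Its right side is continuous and maps $\mathcal B\times[T^6/4,T^8]$ into itself. Brouwer's theorem provides a solution, and this solution has $\|y\|=O(T^{-13/10})$.

By (10), the four new matrices lie within $O(T^{-13/10})$ of their models, and their parts on the blocks live at time $k+1$ are $O(T^{-2})$. The constants do not depend on $k$, so $(\mathrm H_k)$ holds for large $T$. $\square$

**The last iterate.** Every $L$ between $\mathcal P$ and $\mathcal Q^\perp$ now produces the iterates $Z_0,\dots,Z_T$. We use the remaining freedom to make the next step short.

**Lemma 4.5.** *There is a subspace $L$ with $\mathcal P\subseteq L\subseteq\mathcal Q^\perp$ for which $Z_T$ satisfies (4), with $u\le2^{-T}$.*

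*Proof.* All quantities refer to $Z_T$. We have $u=z_T/K_T$ and $\max_i\lambda_i\le9/4$. Put $\Gamma=1/u$ and $\sigma=z_T^{9/20}$. Let $V$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at the two arrow corners, and zeros elsewhere. Let $\mathcal H$ be the space of symmetric matrices supported on the columns $\pi_1,\pi_2$ and their transposes.

The arrows of $Z_T$ are diagonal. By (2), $W^X$ and $W^S$ fix $V$ and $M_T$, and they multiply $\mathcal H$ by a number at least $1/(4z_T)$. Both $G^X$ and $G^S$ are orthogonal to $V$ and $\mathcal H$.

Consider the spanning set $\hat P$, $P_k/z_k$, $P_k'$ ($1\le k<T$) of $\mathcal P$, and project it onto $\mathcal H$. By (8), the projections other than that of $\hat P$ lie in the subspace $\pi_1=\pi_2$. Their least singular value is $\Omega(T^{-2})$, because the bidiagonal systems in (8) have least singular value at least $\frac12$ and the errors have total norm $O(T^{-6})$. By Lemma 4.2(c), the projection of $\hat P$ is at distance $\Omega(T^{-26})$ from that subspace. Consequently, any prescribed inner products with the spanning set are realized by an element of $\mathcal H$ whose norm is at most $T^{O(1)}$ times their largest absolute value. The same holds for $\mathcal Q$.

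The matrices $G^X-\sigma\Gamma V$ and $G^S$ have entries $O(\Gamma)$ at marker $T$ and at the two corners, and their remaining parts have norm at most $T^{O(1)}$. At those three positions, $P_k/z_k$ and $Q_k/z_k$ are $O(1)$. Their full norms are $O(1/z_k)=O(\Gamma)$. So all inner products of $G^X-\sigma\Gamma V$ and $G^S$ with the two spanning sets are bounded by $T^{O(1)}\Gamma$. We obtain $A,B\in\mathcal H$ of norm at most $T^{O(1)}\Gamma$ such that
$$Q_*:=G^X-\sigma\Gamma V-A\ \perp\ \mathcal P,\qquad P_*:=G^S-B\ \perp\ \mathcal Q.$$

No generator has an $e_*$ component in $\pi_1$, so we may assume that $A$ and $B$ have none. We now add such components to both, of norm $|\langle P_*,Q_*\rangle|^{1/2}$ and with suitable signs. This makes $P_*\perp Q_*$ and preserves the properties above.

The matrices $V$ and $M_T$ lie in live blocks. By Lemma 4.3 there are $Y_1,Y_2\in\mathcal Y_T$ of norm $o(1)$ such that $V+Y_1$ and $M_T+Y_2$ are orthogonal to $\mathcal Q$. Their inner products with $Q_*$ are $-\sigma\Gamma+O(\sqrt T)$ and $\Gamma+O(\sqrt T)$. So for some $\beta=o(1)$, the matrix
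$$V_*=V+Y_1+\beta(M_T+Y_2)$$
is orthogonal to $\mathcal Q$ and to $Q_*$. Define
$$L=\mathcal P+\operatorname{span}\{P_*,V_*\}.$$
Then $L^\perp$ contains $\mathcal Q$ and $Q_*$.

Let $\Delta$ be the SGN direction at $Z_T$. Since $\Delta X\perp Q_*$ and $\Delta S\perp P_*$, the Cauchy–Schwarz inequality for $W$ gives
$$r=\langle\sigma\Gamma V+A,\Delta X\rangle+\langle B,\Delta S\rangle\le\bigl(\sigma\Gamma+T^{O(1)}\Gamma\sqrt{z_T}\bigr)\sqrt r.$$
As $z_T\le2^{-T}$, it follows that $\sqrt r\le2\sigma\Gamma$. On the other hand, $V_*\perp Q_*$ and (1) give
$$\sigma\Gamma=\langle G^X,V_*\rangle=\langle\Delta X,W^XV_*\rangle=\langle\Delta X,V\rangle+o(\sqrt r).$$
Thus $h\ge\langle\Delta X,V\rangle/z_T\ge\sigma\Gamma/(2z_T)$. We conclude that $d\le8K_Tz_T^{9/20}$, which is at most $u^{2/5}$ for large $T$. $\square$

## 5. Complexity of the primal-dual method

We can now prove the main result.

**Theorem 5.1.** *There is an absolute constant $\nu_0$ with the following property. Let $0<\theta<1$ and $\nu=n\theta^2\ge\nu_0$. Then there is a problem of order $n$, with strictly feasible central pair $X^0=S^0=I$ and $\mu^0=1$, on which the SGN algorithm with exact line search performs at least*
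$$\exp\bigl(\nu^{1/50}\bigr)$$
*consecutive inner iterations after its first update. This holds for all $0<\tau\le\nu^{1/5}$ and $0<\epsilon\le(1-\theta)n/2$.*

*Proof.* Take $Z_0$ and $L$ from section 4. The pair $Z_0$ is central for the barrier parameter $t$, and the first update changes this parameter to 1. By Lemmas 2.2, 4.2, 4.4, and 4.5, exact SGN steps produce $Z_1,\dots,Z_T$. By Lemma 3.1, at least $\lfloor2^{T/6}\rfloor$ further iterates satisfy (5) relative to $Z_T$.

At $Z_0$ we have $4\delta^2=n\theta^2t\ge\nu$. At all the later iterates just described, $u=O(T^{-12})$, so $\delta=\Omega(\nu^{1/4})$. Hence $\delta>\tau$ throughout. The reservoirs alone contribute more than $n/2$ to $\operatorname{Tr}(XS)$ at each of these iterates.

Now apply the congruence with $R=X_0^{-1/2}$, and divide $S$ and $\mu$ by $t$. The start becomes $X^0=S^0=I$ with $\mu^0=1$. The duality gap stays above $(1-\theta)n/2$, so the algorithm does not stop. Finally, $T>\nu^{1/48}/2$ gives $2^{T/6}\ge\exp(\nu^{1/50})$ for large $\nu$. $\square$

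The same quantity $n\theta^2$ controls an upper bound.

**Theorem 5.2.** *Fix $\tau>0$ and let $\theta\le\frac12$. With exact or default steps, each update is followed by $O_\tau(\exp(4n\theta^2))$ inner iterations.*

*Proof.* Before the update we have $\delta\le\tau$, so $\Phi$ and $\sum_i(\lambda_i-1)^2$ are $O_\tau(1)$. The update multiplies each $\lambda_i$ by $t\le1+2\theta$. The new barrier value is
$$\Phi+(t-1)\sum_i(\lambda_i-1)+n(t-1-\log t)\le O_\tau(1+\theta\sqrt n)+2n\theta^2\le3n\theta^2+O_\tau(1).$$
Now apply Theorem 3.1. $\square$

**Corollary 5.1.** *Fix $\tau>0$, let $\theta=\theta(n)\ge n^{-1/2}$ be bounded away from 1, and use exact line search. If $\theta=O(\sqrt{(\log n)/n})$, the number of iterations is bounded by a polynomial in $n$ and $\log(n\mu^0/\epsilon)$. If $\theta\ge(\log n)^{26}/\sqrt n$ for large $n$, and in particular if $\theta$ is constant, there is no such bound.*

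*Proof.* Since $\delta\le\tau$ implies $\operatorname{Tr}(XS)=O_\tau(n\mu)$, there are $O_\tau(\theta^{-1}\log(2+n\mu^0/\epsilon))$ updates. Theorem 5.2 then gives the first claim. For the second, take $\epsilon=(1-\theta)n/2$ in Theorem 5.1. Then $\log(n\mu^0/\epsilon)$ is bounded, while the iteration count is at least $\exp((\log n)^{1.04})$. $\square$

## 6. Conclusions

With exact line search and a fixed proximity threshold, the largest update for which the SGN method is polynomial is $n^{-1/2}$, up to a polylogarithmic factor. In this setting the restriction to small updates in [7] is therefore essentially necessary.

Theorem 5.1 is specific to exact line search. Theorem 3.1 shows that the default step can be trapped as well, but only from a noncentral start. Our results thus do not exclude polynomial large-update bounds from a central start for the default step or for other step rules. As in [7], we count iterations in exact arithmetic, and we make no claim about the bit length of the data. We have not tried to optimize the exponent $1/50$; by Theorem 5.2 it cannot exceed 1.

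## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[3] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[4] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[5] J. Jiang, *A long step primal-dual path following method for semidefinite programming*, Oper. Res. Lett., 23 (1998), pp. 53–62.

[6] E. de Klerk, F. Glineur, and A. Taylor, *Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation*, arXiv:1709.05191, 2017.

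[7] E. de Klerk, J. Peng, C. Roos, and T. Terlaky, *A scaled Gauss–Newton primal-dual search direction for semidefinite optimization*, SIAM J. Optim., 11 (2001), pp. 870–888.

[8] S. Kruk, M. Muramatsu, F. Rendl, R. J. Vanderbei, and H. Wolkowicz, *The Gauss–Newton Direction in Semidefinite Programming*, Research report CORR 98-16, University of Waterloo, 1998.

[9] R. D. C. Monteiro, *Primal-dual path-following algorithms for semidefinite programming*, SIAM J. Optim., 7 (1997), pp. 663–678.

[10] M. Muramatsu and R. J. Vanderbei, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Math. Oper. Res., 24 (1999), pp. 149–175.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.
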